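# Littlestone Dimension Is the Worst-Case Price of Agnostic Distributionally Robust Learning with Deterministic Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies distributionally robust PAC learning under an arbitrary, known distributional shift, for deterministic binary classifiers on a countable domain. Suppose that $m$ samples estimate the robust risk of any one fixed classifier to expected accuracy $\varepsilon/32$ by its empirical robust risk. We prove that $O(m(L\log(2/\varepsilon)+\log(2/\delta)))$ samples then suffice to agnostically learn any class of Littlestone dimension $L$. For small $\varepsilon$ and $\delta$, this is optimal up to constants in the worst case over classes and shifts. It is also nearly optimal class by class: for **every** class with $128\le L<\infty$, some shift requires $\Omega(mL)$ samples once $\varepsilon\le 1/(128\log_2L)$ and $\delta\le1/8$. Call a shift evaluable if $m$ is polynomial in $1/\varepsilon$. A class is agnostically learnable under all evaluable shifts if and only if its Littlestone dimension is finite. Finite VC dimension suffices to come within a factor of two of the optimal robust risk. When $L=\infty$, no smaller factor can be guaranteed for all evaluable shifts.

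**Keywords:** distributional robustness, PAC learning, sample complexity, Littlestone dimension

## 1. Introduction

A classifier is often used on a population that differs from its training population. Subgroups change in size, inputs are perturbed and labels drift. Distributionally robust learning describes the anticipated changes by an uncertainty set and evaluates a classifier on the worst member of that set.

Formally, let $\mathcal X$ be an instance space and $\mathcal Y=\{+1,-1\}$. A *shift* $\mathcal U$ assigns to each distribution $P$ on $\mathcal Z=\mathcal X\times\mathcal Y$ a nonempty set $\mathcal U(P)$ of distributions on $\mathcal Z$. The *robust risk* of $g:\mathcal X\to\mathcal Y$ is

$$R_{\mathcal U}(g;P):=\sup_{Q\in\mathcal U(P)}\mathrm{er}(g;Q),\qquad \mathrm{er}(g;Q):=Q(g(x)\ne y).$$

The learner knows $\mathcal U$, receives i.i.d. samples from $P$, and must compete with the best member of a class $\mathcal H$.

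Zhou and Liu (2023) formulated this PAC model for general $\mathcal U$ and asked whether finite VC dimension characterizes learnability. They proved that it does for $\chi^2$-divergence balls, with a restriction on the radius in their agnostic lower bound. Aigner-Horev et al. (2026) obtained nearly tight VC bounds for Cressie–Read balls. VC dimension also suffices for adversarial perturbations (Montasser et al., 2019; Montasser, 2026), even at the classical rates (Hanneke and Shaeiri, 2026). Each of these results uses the particular form of its shift. This leaves the general question:

> *If the robust risk of one classifier can be estimated, which classes can be learned, and how many more samples does learning take?*

The earlier results suggest that the answer is governed by VC dimension. We show that, in the worst case over shifts, it is governed by Littlestone dimension, the parameter of online learning. This happens although the data are i.i.d. and the learner has no computational or privacy constraint.

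Let $m_{\mathcal U}(\varepsilon)$ be the number of samples needed to evaluate one classifier (Definition 2). Our contributions are the following.

- For every shift and every class of Littlestone dimension $L$, agnostic learning takes $O\big(m_{\mathcal U}(\varepsilon/32)(L\log(2/\varepsilon)+\log(2/\delta))\big)$ samples.
- For every class with $128\le L<\infty$, we construct a shift that matches this bound up to the factor $\log(2/\varepsilon)$, for $\varepsilon\le1/(128\log_2L)$ and $\delta\le1/8$. For some classes that factor is also necessary.
- The best approximation factor that a deterministic classifier can attain under all evaluable shifts is $1$ for Littlestone classes and $2$ for all other VC classes. For the remaining classes no finite factor is attainable.

We give definitions in §2 and state the agnostic and realizable results in §3 and §4. The ideas are outlined in §5, and the main lower bound is proved in §6. Related work and the scope of the results are discussed in §7. The appendices contain the other proofs.

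## 2. Problem Setup

We take $\mathcal X$ to be countable, so that no measurability issue arises, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ to be nonempty. A learning rule may be improper and may toss coins, but its output is always a function $\mathcal X\to\mathcal Y$. We write $P_S$ for the empirical distribution of a sample $S$, $\Delta_z$ for the point mass at $z$, and $\mathrm{vc}(\mathcal H)$ for the VC dimension. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Definition 1 (Sample Complexity; Zhou and Liu, 2023)** *For $\varepsilon,\delta\in(0,1)$, let $\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)$ be the least $n$ for which some rule $\mathcal A$ satisfies, for every $P$,*

$$\mathbb P_{S\sim P^n}\Big[R_{\mathcal U}(\mathcal A(S);P)\le\inf_{h\in\mathcal H}R_{\mathcal U}(h;P)+\varepsilon\Big]\ge1-\delta.$$

*Define $\mathcal M_{RE}$ likewise, using only those $P$ under which some $h\in\mathcal H$ has robust risk zero. The class is learnable in the agnostic or realizable case if the corresponding quantity is bounded by a polynomial in $1/\varepsilon$ and $1/\delta$.*

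**Definition 2 (Evaluation Complexity)** *Let $m_{\mathcal U}(\varepsilon)$ be the least $m\ge1$ such that, for every $P$ and every fixed $g\in\mathcal Y^{\mathcal X}$,*

$$\mathbb E_{S\sim P^m}\big|R_{\mathcal U}(g;P_S)-R_{\mathcal U}(g;P)\big|\le\varepsilon.$$

*The shift is evaluable if $m_{\mathcal U}(\varepsilon)$ is bounded by a polynomial in $1/\varepsilon$.*

**Remark 3** *Evaluability says that hold-out testing works. It involves no hypothesis class and no uniform convergence, and it does not depend on the choice of estimator (Lemma 19).*

*Some assumption on $\mathcal U$ is needed. On an infinite domain, let $\mathcal U(P)=\{P,\Delta_{(x_0,b(P))}\}$, where $b(P)=+1$ exactly when $P$ has finite support. When labels are fair coins, learning the two constant classifiers requires determining $b(P)$, which no finite sample can do.*

**Definition 4 (Littlestone Dimension)** *A tree of depth $L$ assigns a point $x_a$ to every string $a$ over $\mathcal Y$ of length less than $L$. It is shattered by $\mathcal H$ if, for every $a\in\mathcal Y^L$, some $h\in\mathcal H$ has $h(x_{a_1\dots a_{i-1}})=a_i$ for all $i\le L$. The supremum of the depths of shattered trees is $\mathrm{lit}(\mathcal H)$.*

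Always $\mathrm{vc}(\mathcal H)\le\mathrm{lit}(\mathcal H)$. Thresholds on the rationals have VC dimension one and infinite Littlestone dimension.

Our lower bounds use shifts that first reweight the population and then perturb each example.

**Definition 5 (Perturbed $\chi^2$ Shift)** *Let $\rho\ge0$, and let $\mathcal K$ assign to each $z\in\mathcal Z$ a set $\mathcal K(z)\ni\Delta_z$ of distributions on $\mathcal Z$. With $D_2(P'\|P)=\frac12\mathbb E_P(dP'/dP-1)^2$, put*

$$\mathcal U_{\rho,\mathcal K}(P):=\Big\{\sum_zP'(z)K_z:\ P'\ll P,\ D_2(P'\|P)\le\rho,\ K_z\in\mathcal K(z)\text{ for all }z\Big\}.$$

The choice $\mathcal K(z)=\{\Delta_z\}$ gives the $\chi^2$ ball. Taking $\rho=0$ and label-preserving point masses gives adversarial robustness. In general,

$$R_{\mathcal U_{\rho,\mathcal K}}(g;P)=\sup_{P'\ll P,\ D_2(P'\|P)\le\rho}\mathbb E_{P'}\ell_g,\qquad \ell_g(z):=\sup_{K\in\mathcal K(z)}\mathrm{er}(g;K).\tag{1}$$

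**Lemma 6** *If each $\ell_g$ takes values in an interval of length $\gamma$, then $m_{\mathcal U_{\rho,\mathcal K}}(\varepsilon)\le\lceil4(1+2\rho)\gamma^2/\varepsilon^2\rceil$. In particular, every $\mathcal U_{\rho,\mathcal K}$ is evaluable.*

The proof is in Appendix C.

## 3. Agnostic Case

**Theorem 7** *For every shift $\mathcal U$, every $\mathcal H$ with $\mathrm{lit}(\mathcal H)=L<\infty$, and all $\varepsilon,\delta\in(0,1)$,*

$$\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)=O\Big(m_{\mathcal U}(\varepsilon/32)\Big(L\log\frac2\varepsilon+\log\frac2\delta\Big)\Big).$$

The proof is in §A.1.

**Remark 8** *No convexity, continuity or dual representation of $\mathcal U$ is assumed. A rule that tosses no coins achieves the same bound with $\log(2/\varepsilon)$ replaced by $\log((\mathrm{vc}(\mathcal H)+2)/\varepsilon)$; see §A.1.*

Our main lower bound shows that no class has an essentially better guarantee.

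**Theorem 9** *Let $\mathcal H$ be any class with $128\le L=\mathrm{lit}(\mathcal H)<\infty$, and put $\gamma=1/(4\log_2L)$. There is a $\mathcal K$ such that, for all $\rho\ge0$, $\varepsilon\le\gamma/32$ and $\delta\le1/8$, the shift $\mathcal U=\mathcal U_{\rho,\mathcal K}$ satisfies*

$$m_{\mathcal U}(\varepsilon/32)=O\Big(\frac{(1+\rho)\gamma^2}{\varepsilon^2}\Big),\qquad\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)=\Omega\Big(\frac{(1+\rho)\gamma^2}{\varepsilon^2}\Big(L+\log\frac1\delta\Big)\Big).$$

*In particular, $\mathcal M_{AG}=\Omega\big(m_{\mathcal U}(\varepsilon/32)(L+\log(1/\delta))\big)$.*

The proof is in §6.

**Remark 10** *In this range of parameters, Lemma 6 and Theorems 7 and 9 show that $\sup_{\mathcal K}\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U_{\rho,\mathcal K})$ equals $(1+\rho)(L+\log(1/\delta))/\varepsilon^2$, up to factors polylogarithmic in $L/\varepsilon$. For the unperturbed ball, the same formula holds with VC dimension in place of $L$ (Aigner-Horev et al., 2026).*

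The logarithm in Theorem 7 cannot be removed.

**Theorem 11** *For every $L\ge1$ there is a class $\mathcal H$ with $\mathrm{lit}(\mathcal H)=L$ and the following property. For every $\varepsilon\le2^{-10}$ there is a $\mathcal K$ such that, for all $\rho\ge0$ and $\delta\le1/8$, the shift $\mathcal U=\mathcal U_{\rho,\mathcal K}$ satisfies*

$$\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)=\Omega\Big(m_{\mathcal U}(\varepsilon/32)\Big(L\log\frac1\varepsilon+\log\frac1\delta\Big)\Big).$$

When the dimension is infinite, one shift defeats every sample size.

**Theorem 12** *If $\mathrm{lit}(\mathcal H)=\infty$, there is a shift $\mathcal U=\mathcal U_{0,\mathcal K}$ such that, for every rule $\mathcal A$, every $n$ and every $\beta>0$, some $P$ satisfies*

$$\inf_{h\in\mathcal H}R_{\mathcal U}(h;P)\le\frac12,\qquad\mathbb E_{S\sim P^n}R_{\mathcal U}(\mathcal A(S);P)\ge1-\beta.$$

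Theorems 11 and 12 are proved in Appendix B. Combining Theorems 7 and 12 with Lemma 6 gives the characterization.

**Corollary 13** *A class is agnostically learnable under every evaluable shift if and only if its Littlestone dimension is finite.*

These are also exactly the classes that are learnable online, or with approximate differential privacy (Littlestone, 1988; Alon et al., 2022).

## 4. Realizable Case

VC dimension remains sufficient in the realizable case. This follows from a factor-two guarantee, whose dependence on $\varepsilon$ we have not optimized.

**Theorem 14** *For every shift $\mathcal U$, every $\mathcal H$ with $1\le d=\mathrm{vc}(\mathcal H)<\infty$, and all $\varepsilon,\delta\in(0,1)$, there is a rule using $O\big(m_{\mathcal U}(\varepsilon/32)\,d\,\varepsilon^{-3}\log(2/\delta)\big)$ samples such that, for every $P$, with probability at least $1-\delta$,*

$$R_{\mathcal U}(\mathcal A(S);P)\le2\inf_{h\in\mathcal H}R_{\mathcal U}(h;P)+\varepsilon.$$

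*The same sample bound therefore holds for $\mathcal M_{RE}(\varepsilon,\delta;\mathcal H,\mathcal U)$.*

The proof is in §A.2.

**Corollary 15** *Let $\kappa(\mathcal H)$ be the least $\kappa\ge1$ such that the PAC guarantee $R_{\mathcal U}(\mathcal A(S);P)\le\kappa\inf_hR_{\mathcal U}(h;P)+\varepsilon$ is achievable under every evaluable shift, with $\kappa(\mathcal H)=\infty$ if there is none. Then*

$$\kappa(\mathcal H)=\begin{cases}1,&\mathrm{lit}(\mathcal H)<\infty,\\2,&\mathrm{vc}(\mathcal H)<\infty=\mathrm{lit}(\mathcal H),\\\infty,&\mathrm{vc}(\mathcal H)=\infty.\end{cases}$$

**Proof** The first case is Theorem 7. The second follows from Theorems 12 and 14, with Markov's inequality applied to $1-R_{\mathcal U}$. The third is the classical realizable lower bound for $\mathcal U(P)=\{P\}$. ∎

## 5. Proof Overviews

**Upper bound in agnostic case.** Suppose that $g$ has noticeably larger robust risk than a nearly optimal $h^*$. Take a fresh block of samples and find a worst-case distribution for $g$ in the empirical uncertainty set. With constant probability, this distribution puts mass $\Omega(\varepsilon)$ on examples where $g$ is wrong and $h^*$ is right.

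An optimal online learner can be corrected by such examples only $L$ times. We cannot recognize them, but we can guess. Repeating the guesses uses no new data, and it produces a list whose logarithmic size is $O(L\log(2/\varepsilon)+\log(2/\delta))$. Hold-out testing then selects from the list.

**Lower bound in agnostic case.** A classical packing uses one distribution to separate many hypotheses, and its size is limited by VC dimension. Here the test distribution is chosen after the output $g$, so the separating distribution may depend on $g$.

We find $2^{\Omega(L)}$ hypotheses such that every $g$, proper or not, is far from all but one of them under some distribution. They come from a random tree code placed inside a shattered tree. We then build a shift under which $g$ performs no better than its one exceptional hypothesis. Learning thus requires recovering $\Omega(L)$ noisy bits.

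## 6. Lower Bound in Agnostic Case

**Definition 16 (Decodable Family)** *Let $0<\gamma\le1/2$. A finite family $\mathcal F\subseteq\mathcal Y^{\mathcal X}$ is $\gamma$-decodable if, for every $g\in\mathcal Y^{\mathcal X}$, there is a distribution $\mu_g$ on $\mathcal X$ such that at most one $h\in\mathcal F$ has $\mu_g(h\ne g)<\gamma$. A point is neutral for $\mathcal F$ if every member labels it $+1$.*

Subfamilies of a $\gamma$-decodable family are $\gamma$-decodable. Theorem 9 follows at once from the next two propositions.

**Proposition 17** *If $\mathrm{lit}(\mathcal H)\ge L\ge128$ and $k=\lfloor L/128\rfloor$, then $\mathcal H$ contains a $1/(4\log_2L)$-decodable family of size $2^k$ with at least $2k+1$ neutral points.*

**Proof** Take a shattered tree of depth $L$ and follow the label $+1$ for $\lfloor L/2\rfloor$ steps. The points on a path of a shattered tree are distinct. We use only hypotheses that label these $\lfloor L/2\rfloor\ge2k+1$ points $+1$, so the points will be neutral.

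Put $s=\lfloor L/64\rfloor$. The retained hypotheses shatter a tree of depth $32s$, in which we now work. For each of its full paths, fix in advance a hypothesis consistent with that path.

For every nonempty binary word $v$ of length at most $s$, draw an independent uniform string $\sigma_v\in\mathcal Y^{32}$. Map $v=v_1\dots v_t$ to the path

$$\sigma_{v_1}\,\sigma_{v_1v_2}\cdots\sigma_{v_1\dots v_t}.$$

This path consists of $t$ *segments*, each containing 32 labeled examples. For $r\le t$, let the *window* $W(v,r)$ consist of the examples in the last $r$ segments. For a word $\theta$ of length $s$, let $h_\theta$ be the hypothesis fixed for its path.

Suppose that $v$ is not a prefix of $\theta$. Let $i$ be the first position where they differ, let $j=|v|-i+1$, and let $r$ be the largest power of two not exceeding $j$. We say that $v$ *exposes* $\theta$ if $h_\theta$ errs on at least a quarter of $W(v,r)$. Let $G$ be the set of words $\theta$ of length $s$ that are exposed by every such $v$.

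**Claim 1.** Some outcome has $|G|\ge(3/2)^s$.

Fix $\theta$ and condition on the strings of its prefixes. This determines $h_\theta$. The strings of the last $j$ segments of $v$ remain independent and uniform.

Reveal their symbols in order. At each step the point is determined by earlier symbols, and its label is a fresh fair coin. Hence the number of errors of $h_\theta$ on $W(v,r)$ is $\mathrm{Binomial}(32r,1/2)$. By Hoeffding's inequality, $v$ fails to expose $\theta$ with probability at most $e^{-4r}\le e^{-2j}$.

For given $i$ and $j$ there are at most $2^{j-1}$ words $v$. So the probability that some word first differing from $\theta$ at position $i$ fails to expose $\theta$ is at most

$$\sum_{j\ge1}2^{j-1}e^{-2j}=\frac1{e^2-2}<\frac14.$$

Under our conditioning, these $s$ events depend on disjoint collections of strings and are independent. Thus $\mathbb P[\theta\in G]\ge(3/4)^s$ and $\mathbb E|G|\ge(3/2)^s$, which proves the claim.

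Fix such an outcome. The hypotheses $h_\theta$, $\theta\in G$, are distinct: if $\theta'\ne\theta$, then $h_\theta$ errs on the path of $\theta'$, while $h_{\theta'}$ does not. Also $|G|\ge2^{s/2}\ge2^k$.

**Claim 2.** The family $\{h_\theta:\theta\in G\}$ is $1/(4\log_2L)$-decodable.

Given $g$, let $v$ be a longest word, possibly empty, on whose path $g$ makes no error. Form a list of distributions on $\mathcal X$ as follows.

- For each power of two $r\le|v|$, include the uniform distribution on the points of $W(v,r)$.
- If $|v|<s$, then $g$ errs in the last segment of each of the two one-letter extensions of $v$. Choose one such point in each, and include the uniform distribution on the chosen points.

The list has at most $\log_2s+2\le\log_2L$ members. Let $\mu_g$ be their average, and let $\theta\in G$ with $\theta\ne v$.

If $v$ is not a prefix of $\theta$, then $h_\theta$ errs on at least a quarter of one listed window, on which $g$ is always correct. If $v$ is a proper prefix of $\theta$, then $h_\theta$ is correct on the last segment of one extension of $v$, so it differs from $g$ at one of the chosen points. In both cases $\mu_g(h_\theta\ne g)\ge1/(4\log_2L)$.

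This proves Claim 2. Any subfamily of size $2^k$ now has the required properties. ∎

**Proposition 18** *Suppose that $\mathcal H$ contains a $\gamma$-decodable family of size $2^k$, $k\ge1$, with $2k+1$ neutral points. There is a $\mathcal K$ such that, for all $\rho\ge0$, $\varepsilon\le\gamma/32$ and $\delta\le1/8$, the shift $\mathcal U=\mathcal U_{\rho,\mathcal K}$ satisfies*

$$m_{\mathcal U}(\varepsilon/32)=O\Big(\frac{(1+\rho)\gamma^2}{\varepsilon^2}\Big),\qquad\mathcal M_{AG}(\varepsilon,\delta;\mathcal H,\mathcal U)=\Omega\Big(\frac{(1+\rho)\gamma^2}{\varepsilon^2}\Big(k+\log\frac1\delta\Big)\Big).$$

**Proof** Index the family as $\{h_\theta:\theta\in\mathcal Y^k\}$. For each $g$, fix an index $\pi(g)$ such that $\mu_g(h_\theta\ne g)\ge\gamma$ for all $\theta\ne\pi(g)$.

**Constructing the shift.** Label the neutral points $+1$, and call the resulting examples $z_0$ and $z_{i,b}$, for $i\in[k]$ and $b\in\mathcal Y$. Put $\Theta(z_{i,b})=\{\theta:\theta_i=b\}$, and $\Theta(z)=\mathcal Y^k$ for every other $z\in\mathcal Z$. Define

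$$\mathcal K(z):=\{\Delta_z\}\cup\{K:\ \mathrm{er}(h_\theta;K)\le1-\gamma\text{ for all }\theta\in\Theta(z)\}.\tag{2}$$

The losses in (1) have three properties.

(a) *For all $g$ and $z$, $\ell_g(z)\ge1-\gamma$.* For any $x$, take $K=(1-\gamma)\Delta_{(x,-g(x))}+\gamma\Delta_{(x,g(x))}$. Every classifier has error at most $1-\gamma$ on $K$, and $g$ attains this value.

(b) *If $z$ is a neutral point labeled $+1$ and $\theta\in\Theta(z)$, then $\ell_{h_\theta}(z)\le1-\gamma$.* This follows from (2), since $h_\theta$ is correct on $z$.

(c) *If $\pi(g)\notin\Theta(z)$, then $\ell_g(z)=1$.* Let $K$ be the law of $(x,-g(x))$ for $x\sim\mu_g$. Every $\theta\in\Theta(z)$ has $\mathrm{er}(h_\theta;K)=1-\mu_g(h_\theta\ne g)\le1-\gamma$. Thus $K\in\mathcal K(z)$, and $\mathrm{er}(g;K)=1$.

Property (a) and Lemma 6 give the bound on $m_{\mathcal U}$.

**Constructing the distributions.** Put $\lambda=1/(1+2\rho)$ and $\beta=16\varepsilon/\gamma\le1/2$. Define

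$$P_\theta(z_0)=1-\lambda,\qquad P_\theta(z_{i,b})=\frac{\lambda(1+\beta b\theta_i)}{2k}.$$

With $d_H$ denoting Hamming distance,

$$e_\theta(\theta'):=P_\theta\{z:\theta'\notin\Theta(z)\}=\frac{\lambda(1-\beta)}2+\frac{\lambda\beta}k\,d_H(\theta,\theta')\in[0,\lambda].$$

An event of probability $p\in[0,\lambda]$ has largest probability $\psi(p)=p+\sqrt{2\rho p(1-p)}$ over the $\chi^2$ ball. Indeed, Cauchy–Schwarz gives the upper bound, and a density that is constant on the event and on its complement attains it (see also Aigner-Horev et al., 2026, §2.2).

For $\rho>0$, the function $\psi$ is concave and $\psi'(\lambda)=1/(2\lambda)$. For $\rho=0$, it is the identity. In both cases its slope on $[0,\lambda]$ is at least $1/(2\lambda)$.

By (1) and (a)–(c),

$$R_{\mathcal U}(g;P_\theta)\ge1-\gamma+\gamma\psi\big(e_\theta(\pi(g))\big),\qquad R_{\mathcal U}(h_\theta;P_\theta)\le1-\gamma+\gamma\psi\big(e_\theta(\theta)\big).$$

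Therefore

$$R_{\mathcal U}(g;P_\theta)-\inf_{h\in\mathcal H}R_{\mathcal U}(h;P_\theta)\ge\frac{\gamma\beta}{2k}\,d_H(\theta,\pi(g))=\frac{8\varepsilon}k\,d_H(\theta,\pi(g)).\tag{3}$$

**Bounding the sample size.** Suppose that $\mathcal A$ learns with $n$ samples, and put $\hat\theta=\pi(\mathcal A(S))$. By (3), under every $P_\theta$ we have $d_H(\theta,\hat\theta)\le k/8$ with probability at least $1-\delta$. Hence $\mathbb E\,d_H(\theta,\hat\theta)\le k/4$. Moreover,

$$\mathrm{KL}(P_\theta\|P_{\theta'})=\frac{\lambda\,d_H(\theta,\theta')}k\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{4\lambda\beta^2}k\,d_H(\theta,\theta').$$

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\max_\theta\mathbb E\,d_H(\theta,\hat\theta)\ge\frac k2(1-\tau)$. Here $\tau$ is the largest total variation distance between $P_\theta^n$ and $P_{\theta'}^n$ with $d_H(\theta,\theta')=1$. Thus $\tau\ge1/2$, and Pinsker's inequality yields

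$$n\ge\frac k{8\lambda\beta^2}.$$

The estimate $\hat\theta$ also distinguishes $\theta$ from $-\theta$ with both error probabilities at most $\delta$. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). Hence

$$n\ge\frac{\ln(1/(4\delta))}{4\lambda\beta^2}\ge\frac{\ln(1/\delta)}{12\lambda\beta^2}.$$

Since $1/(\lambda\beta^2)=(1+2\rho)\gamma^2/(256\varepsilon^2)$, the two bounds prove the proposition. ∎

## 7. Discussion

For small $\varepsilon$ and $\delta$, Theorems 7 and 11 determine the worst-case cost of agnostic learning relative to evaluation, up to constants. Theorem 9 determines it for each class with $128\le L<\infty$ up to one logarithm.

The lower bounds concern the worst shift for a given class. Those shifts are built from the class and may change labels. A particular shift, such as the unperturbed $\chi^2$ ball, can be much easier. Our learning rules are not computationally efficient.

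**Comparison with Zhou and Liu (2023) and Aigner-Horev et al. (2026).** For their divergence balls, robust risk is a monotone function of ordinary error (Hu et al., 2018), so ordinary empirical risk minimization applies. Theorem 7 needs no such relation. Corollary 13 shows that the VC characterization does not extend to general evaluable shifts. Theorems 12 and 14 also separate realizable from agnostic learnability, already for thresholds.

**Comparison with adversarially robust learning.** Ahmadi et al. (2024) introduced losses of the form $\ell_g$ with label-preserving perturbation distributions. They proved VC bounds when each example has boundedly many such distributions, or boundedly many representatives. Theorem 7 allows arbitrary families, for Littlestone classes.

Littlestone dimension also appears in Montasser et al. (2021), where an unknown perturbation set is accessed through an attack oracle whose counterexamples are passed to an online learner. In our setting the shift is fully known, and the obstruction is statistical.

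**Origins of the techniques.** Guessing the mistakes of an optimal online learner is an idea of Ben-David et al. (2009). Decodability is a fractional analogue of the specifying sets of Hegedűs (1995). The embedding in Proposition 17 is a random tree code in the spirit of Schulman (1996). Theorem 14 adapts the approach of Montasser (2026), who bags robust empirical minimizers and analyzes them by leaving one example out. See also Soloff et al. (2024) on the stability of bagging.

## Appendix A. Proofs of Upper Bounds

Throughout this appendix, $R(g)=R_{\mathcal U}(g;P)$ and $R^*=\inf_{h\in\mathcal H}R(h)$. A *block* $B$ is an independent sample of size $m_{\mathcal U}(\varepsilon/32)$, which we may assume finite. We write $F_B(g)=R_{\mathcal U}(g;P_B)$. By Markov's inequality, for every fixed $g$,

$$\mathbb P\big[|F_B(g)-R(g)|>\varepsilon/8\big]\le1/4.\tag{4}$$

**Validation.** Given a list of $M$ classifiers, take an odd number $J\ge8\ln(3M/\delta)$ of fresh blocks. Return a classifier that minimizes the median of its $J$ empirical robust risks.

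By (4) and Hoeffding's inequality, each median is off by more than $\varepsilon/8$ with probability at most $e^{-J/8}$. So, with probability at least $1-\delta/3$, the returned classifier is within $\varepsilon/4$ of the best in the list.

### A.1 Proof of Theorem 7

For $V\subseteq\mathcal H$, put $V_{x,y}=\{h\in V:h(x)=y\}$, and set $\mathrm{lit}(\emptyset)=-1$. For nonempty $V$, let $g_V(x)$ be a label $y$ maximizing $\mathrm{lit}(V_{x,y})$. This is the predictor of Littlestone (1988). If both restrictions had dimension $\mathrm{lit}(V)$, joining their trees at $x$ would give a deeper shattered tree. Hence

$$y\ne g_V(x)\ \Longrightarrow\ \mathrm{lit}(V_{x,y})\le\mathrm{lit}(V)-1.\tag{5}$$

Put $\alpha=\varepsilon/8$. For each $g$ and $B$, fix $Q_{g,B}\in\mathcal U(P_B)$ with $\mathrm{er}(g;Q_{g,B})\ge F_B(g)-\alpha$.

**The rule.** Draw blocks $B_1,\dots,B_T$, where $T=\lceil4(L+\ln(6/\delta))\rceil$. A *run* starts with $V=\mathcal H$ and tosses a fair coin at each step $t=1,\dots,T$.

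- On tails, it leaves $V$ unchanged.
- On heads, it draws $(x,y)\sim Q_{g_V,B_t}$ and replaces $V$ by $V_{x,y}$.

The run stops if $V$ becomes empty. It records $g_V$ for every nonempty $V$ that it visits.

Let $p=2^{-T-1}\alpha^L$. Perform $N=\lceil\ln(3/\delta)/p\rceil$ independent runs on the same $T$ blocks, and validate the list of recorded classifiers.

**Analysis.** Fix $h^*\in\mathcal H$ with $R(h^*)\le R^*+\alpha$. Call $g$ *good* if $R(g)\le R(h^*)+4\alpha$. Put

$$C_g=\{(x,y):h^*(x)=y\ne g(x)\},$$

and call $B$ *informative for $g$* if $Q_{g,B}(C_g)\ge\alpha$.

**Claim 1.** If $g$ is not good, a fresh block is informative for $g$ with probability at least $1/2$.

By (4), with probability at least $1/2$ both $F_B(g)$ and $F_B(h^*)$ are accurate to within $\alpha$. On this event,

$$Q_{g,B}(C_g)\ge\mathrm{er}(g;Q_{g,B})-\mathrm{er}(h^*;Q_{g,B})\ge F_B(g)-\alpha-F_B(h^*)\ge R(g)-R(h^*)-3\alpha>\alpha.$$

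**Claim 2.** With probability at least $1-\delta/3$ over the blocks, one run records a good classifier with conditional probability at least $p$.

For the analysis only, define a *guided run*. If $B_t$ is informative for the current $g_V$, the guided run updates $V$ with a draw from $Q_{g_V,B_t}(\,\cdot\mid C_{g_V})$. Otherwise it leaves $V$ unchanged. It always retains $h^*$, so by (5) it makes at most $L$ updates.

Let $I_t$ indicate that the classifier held before step $t$ is good or that $B_t$ is informative for it. That classifier is independent of $B_t$. By Claim 1, $\mathbb P[I_t=1\mid\text{past}]\ge1/2$, and hence $\mathbb E\,2^{-\sum_tI_t}\le(3/4)^T$.

If the guided run records no good classifier, then $\sum_tI_t$ is its number of updates and is at most $L$. This has probability at most $2^L(3/4)^T\le\delta/6$. By Markov's inequality, with probability at least $1-\delta/3$ over the blocks, the guided run succeeds with conditional probability at least $1/2$.

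Fix such blocks, and compare the probabilities of a given guided trajectory under the two kinds of run. A step without an update has probability $1/2$ in the actual run and $1$ in the guided run. An update with $z$ has probability $Q(z)/2$ in the actual run and $Q(z)/Q(C_{g_V})\le Q(z)/\alpha$ in the guided run, where $Q=Q_{g_V,B_t}$.

The actual probability is therefore at least $2^{-T}\alpha^L$ times the guided probability. Summing over successful trajectories proves Claim 2.

Given such blocks, all $N$ runs fail with probability at most $(1-p)^N\le\delta/3$. Including validation, with probability at least $1-\delta$ the output has risk at most $R^*+5\alpha+\varepsilon/4\le R^*+\varepsilon$. The list has at most $N(T+1)$ members, so the total number of blocks is

$$T+O\Big(\log\frac{3N(T+1)}\delta\Big)=O\Big(L\log\frac2\varepsilon+\log\frac2\delta\Big).\qquad∎$$

**Removing the coins (Remark 8).** Let $d=\mathrm{vc}(\mathcal H)$. For fixed $g$, the sets $\{(x,y):h(x)=y\ne g(x)\}$, $h\in\mathcal H$, have VC dimension at most $d$. By Haussler and Welzl (1987), some set of $\nu=O((d+1)\alpha^{-1}\log(1/\alpha))$ examples meets all those of $Q_{g,B}$-mass at least $\alpha$. Fix such a net for each $(g,B)$.

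At each step, branch over leaving $V$ unchanged and over updating with each net example misclassified by $g_V$. By (5), at most $2^T\nu^L$ branches remain nonempty. The guided run that takes the first net example in $C_{g_V}$ is one of these branches. It fails with probability at most $\delta/6$ by the argument above. Validating the classifiers of all branches gives the stated bound.

### A.2 Proof of Theorem 14

Put $\alpha=\varepsilon/32$. For $f:\mathcal X\to[-1,1]$, define $\mathrm{er}(f;Q)=\mathbb E_Q(1-yf(x))/2$ and $F_B(f)=\sup_{Q\in\mathcal U(P_B)}\mathrm{er}(f;Q)$. Then $F_B$ is convex, and $F_B(\operatorname{sign}f)\le2F_B(f)$, where $\operatorname{sign}0=+1$.

Draw $n\ge2$ blocks and write $F_i=F_{B_i}$. For $I\subseteq[n]$, let $h_I\in\mathcal H$ minimize $\sum_{i\in I}F_i$ to within $\alpha$. Choose it as a fixed function of the multiset of blocks indexed by $I$. With the blocks fixed and $I$ uniformly random, put

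$$f_i^-=\mathbb E[h_I\mid i\notin I],\qquad f_i^+=\mathbb E[h_I\mid i\in I].$$

For any $h\in\mathcal H$, convexity gives

$$\sum_iF_i(f_i^+)\le2\,\mathbb E_I\sum_{i\in I}F_i(h_I)\le\sum_iF_i(h)+2\alpha.\tag{6}$$

Choose $Q_i\in\mathcal U(P_{B_i})$ with $\mathrm{er}(f_i^-;Q_i)\ge F_i(f_i^-)-\alpha$. These distributions do not depend on $I$. Let $\sigma_i=+1$ if $i\notin I$, and $\sigma_i=-1$ otherwise. Then

$$\begin{aligned}\sum_i\big(F_i(f_i^-)-F_i(f_i^+)\big)-n\alpha&\le\sum_i\big(\mathrm{er}(f_i^-;Q_i)-\mathrm{er}(f_i^+;Q_i)\big)\\&=2\,\mathbb E_I\sum_i\sigma_i\,\mathrm{er}(h_I;Q_i)\\&\le2\,\mathbb E_\sigma\sup_{h'\in\mathcal H}\sum_i\sigma_i\,\mathrm{er}(h';Q_i)\le C\sqrt{dn}.\end{aligned}\tag{7}$$

For the last step, draw one example from each $Q_i$ and apply Jensen's inequality. Then use the fact that the unnormalized Rademacher average of a class of VC dimension $d$ on any $n$ examples is $O(\sqrt{dn})$ (Wainwright, 2019, Chapter 5).

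Take $n=\max\{2,\lceil C^2d/\alpha^2\rceil\}$. By (6), (7) and exchangeability of the blocks,

$$\mathbb EF_n(f_n^-)\le\mathbb EF_n(h)+3\alpha\le R(h)+4\alpha.$$

The classifier $g=\operatorname{sign}f_n^-$ is independent of $B_n$. Taking the infimum over $h$ therefore gives

$$\mathbb ER(g)\le\mathbb EF_n(g)+\alpha\le2R^*+9\alpha.$$

It follows that $R(g)\le2R^*+10\alpha$ with probability at least $\alpha$. This is trivial if the threshold is at least one, and otherwise it is Markov's inequality.

Repeat the construction on fresh data $\lceil\ln(2/\delta)/\alpha\rceil$ times and validate the results. With probability at least $1-\delta$, the output has risk at most $2R^*+10\alpha+\varepsilon/4\le2R^*+\varepsilon$. The number of blocks is $O(d\varepsilon^{-3}\log(2/\delta))$. ∎

## Appendix B. Proofs of Lower Bounds

### B.1 Proof of Theorem 11

Let $\mathcal X=\{0,1,\dots,L\}\times\mathbb N$. For $a\in\mathbb N^L$, let $h_a$ be $+1$ on row $0$ and at the points $(i,a_i)$, and $-1$ elsewhere. Let $\mathcal H$ consist of these functions.

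The class shatters $\{(i,1):i\in[L]\}$, so $\mathrm{lit}(\mathcal H)\ge L$. An online learner that predicts $+1$ only on row $0$ and on points already seen to be positive makes at most $L$ mistakes. Hence $\mathrm{lit}(\mathcal H)=L$.

Put $N=\lfloor1/(64\varepsilon)\rfloor\ge16$ and $\gamma=1/(2N)\ge32\varepsilon$. A Hamming ball of radius $L/2$ in $[N]^L$ has at most $2^LN^{L/2}$ elements. Greedy selection therefore gives at least $(\sqrt N/2)^L\ge N^{L/4}$ words at pairwise distance greater than $L/2$.

Under the uniform distribution on $[L]\times[N]$, any two of the corresponding hypotheses disagree with probability at least $1/N=2\gamma$. By the triangle inequality, they form a $\gamma$-decodable family. All points in row $0$ are neutral. Apply Proposition 18 with $k=\lfloor(L/4)\log_2N\rfloor=\Omega(L\log(1/\varepsilon))$. ∎

### B.2 Proof of Theorem 12

We use a theorem of Shelah and Hodges (see Alon et al., 2019, Theorem 3). If $\mathrm{lit}(\mathcal H)=\infty$, then for every $M$ there are points $x_0,\dots,x_M$ and hypotheses $h_1,\dots,h_M\in\mathcal H$ such that $h_j(x_i)=+1$ exactly when $i\ge j$.

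For $N\le M$, the family $\{h_1,\dots,h_N\}$ is $1/2$-decodable. If $g(x_0)=+1$ or $g(x_N)=-1$, let $\mu_g$ be the point mass at that point. Otherwise, some $j\in[N]$ has $g(x_{j-1})=-1$ and $g(x_j)=+1$. Let $\mu_g$ be uniform on these two points, on which only $h_j$ agrees with $g$. The points $x_N,\dots,x_M$ are neutral.

We build $\mathcal K$ in stages $q=2,3,\dots$. At stage $q$, put $k=q^2$ and take such a family with $N=q^k$, indexed by $\theta\in[q]^k$. Choose $M$ large enough to supply $qk$ neutral points not selected at earlier stages. Label them $+1$ and call the resulting examples $z_{i,b}$, for $i\in[k]$ and $b\in[q]$.

Define $\mathcal K(z_{i,b})$ by (2), using this stage's family, $\gamma=1/2$ and $\Theta(z_{i,b})=\{\theta:\theta_i=b\}$. For examples never selected, put $\mathcal K(z)=\{\Delta_z\}$. Properties (b) and (c) of §6 hold for the examples of each stage, with that stage's map $\pi$.

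Given $n$, choose $q\ge\max\{2,n,2/\beta\}$. Let $P_\theta$ be uniform on $\{z_{i,\theta_i}:i\in[k]\}$. By (b) and (c),

$$R_{\mathcal U}(h_\theta;P_\theta)\le\frac12,\qquad R_{\mathcal U}(g;P_\theta)\ge\frac{d_H(\theta,\pi(g))}k.$$

Draw $\theta$ uniformly. The sample reveals at most $n$ of its coordinates. Given the sample and the learner's coins, the other coordinates remain uniform on $[q]$. Thus

$$\mathbb E_\theta\,\mathbb E_{S\sim P_\theta^n}R_{\mathcal U}(\mathcal A(S);P_\theta)\ge\Big(1-\frac nk\Big)\Big(1-\frac1q\Big)\ge1-\frac2q\ge1-\beta.$$

Some $\theta$ attains at least this average. ∎

## Appendix C. Auxiliary Lemmas

**Proof of Lemma 6** For bounded $\ell$, the $\chi^2$ duality formula (Duchi and Namkoong, 2021, Lemma 1) states that

$$\sup_{P'\ll P,\ D_2(P'\|P)\le\rho}\mathbb E_{P'}\ell=\inf_{\eta\in\mathbb R}\Big\{\sqrt{(1+2\rho)A(\eta)}+\eta\Big\},\qquad A(\eta):=\mathbb E_P(\ell-\eta)_+^2.$$

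It also holds for $\rho=0$, by Jensen's inequality and the limit $\eta\to-\infty$.

Take $\ell=\ell_g$, translated so that its values lie in $[0,\gamma]$. Let $p(t)=P(\ell>t)$, and let $\hat p$ and $\hat A$ be the empirical versions from $m$ samples. Almost surely, $\hat p=p$ outside the set $D=\{t\in[0,\gamma]:p(t)>0\}$. Put

$$\Xi=\int_D\frac{(\hat p(t)-p(t))^2}{p(t)}\,dt,\qquad\text{so that}\qquad\mathbb E\,\Xi\le\frac\gamma m.$$

We have $\hat A(\eta)-A(\eta)=\int_D2(t-\eta)_+(\hat p(t)-p(t))\,dt$. Markov's inequality gives $(t-\eta)_+^2\,p(t)\le A(\eta)$. By Cauchy–Schwarz,

$$|\hat A(\eta)-A(\eta)|^2\le4\gamma A(\eta)\,\Xi.$$

Hence $|\hat A(\eta)^{1/2}-A(\eta)^{1/2}|\le2\sqrt{\gamma\Xi}$ simultaneously for all $\eta$. The duality formula and (1) now give

$$\mathbb E\big|R_{\mathcal U}(g;P_S)-R_{\mathcal U}(g;P)\big|\le2\gamma\sqrt{(1+2\rho)/m}.\qquad∎$$

**Lemma 19** *Suppose that for every $g$ there is an estimator $\varphi_g:\mathcal Z^n\to\mathbb R$ with $\mathbb E_{S\sim P^n}|\varphi_g(S)-R_{\mathcal U}(g;P)|\le\varepsilon$ for all $P$. Then $m_{\mathcal U}(3\varepsilon)\le n^2$.*

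**Proof** Draw $S\sim P^{n^2}$, and obtain $S'$ by sampling $n$ of its indices with replacement. Applying the assumption to $P_S$ gives $\mathbb E|\varphi_g(S')-R_{\mathcal U}(g;P_S)|\le\varepsilon$.

Let $E$ be the event that the indices are distinct. It is independent of $S$ and has probability at least $1/2$. Given $E$, we have $S'\sim P^n$. Therefore

$$\begin{aligned}\mathbb E|R_{\mathcal U}(g;P_S)-R_{\mathcal U}(g;P)|&\le\mathbb E\big[|R_{\mathcal U}(g;P_S)-\varphi_g(S')|\,\big|\,E\big]+\mathbb E\big[|\varphi_g(S')-R_{\mathcal U}(g;P)|\,\big|\,E\big]\\&\le2\varepsilon+\varepsilon.\qquad∎\end{aligned}$$
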